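# The Hardness of Properly Learning Convolutional Networks from Gaussian Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational complexity of learning convolutional networks in the teacher–student model. For two layers with one filter each, efficient algorithms are known if the second layer is average pooling or if the patches overlap by less than one half. We show that without these restrictions no efficient proper learner exists on two-dimensional images, unless NP = RP. This holds for linear activation, polynomially bounded weights and standard Gaussian pixels. It covers noise-free classification and regression with very small Gaussian noise. For networks of depth $H$ with filters of a fixed size $k$, efficient proper learners need $(H/\varepsilon)^{\Omega(k)}$ samples to reach error $\varepsilon$, although $O((Hk/\varepsilon)^2)$ samples suffice statistically. The two-layer result extends to ReLU networks with biases.

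## 1 INTRODUCTION

Fitting even a small neural network to arbitrary data is NP-hard (Blum and Rivest, 1992). Much of the theory of neural networks therefore assumes that the inputs are Gaussian and that the labels come from a teacher network. For convolutional networks, such assumptions have been very effective. Brutzkus and Globerson (2017) showed that learning one filter on non-overlapping patches is NP-hard in general, but tractable for Gaussian inputs. Goel et al. (2018) treated overlapping patches followed by average pooling. Du and Goel (2018) learned both layers, for linear and piecewise linear activations, provided that the stride exceeds half the filter size. Du et al. (2018) bounded the sample complexity of the linear model for every stride, on one-dimensional signals, and left the computational complexity of their estimator open.

This leaves a basic question: **can a convolutional network with unknown layers and arbitrary overlap be learned properly in polynomial time, when the inputs are Gaussian and the model is correct?** We answer it negatively for images. The obstruction is present already for two linear layers.

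### 1.1 Teacher–student learning for linear convolutional networks

A filter $w$ of size $k$ is a real $k\times k$ array, indexed from zero. It acts on an image $X$, with stride one and no padding, by
$$(w\star X)_{ij}=\sum_{a,b}w_{ab}X_{i+a,j+b}.$$
We identify $w$ with the polynomial $\sum w_{ab}x^ay^b$ and write $\|\cdot\|$ for the Euclidean norm of the coefficients. Composing convolutions multiplies these polynomials (Kohn et al., 2022). Hence the network with filters $w_1,\dots,w_H$, read at position $(0,0)$, computes
$$X\mapsto\langle v,X\rangle,\qquad v=w_H\cdots w_1 .$$
We call $v$ the end-to-end filter. A **teacher** is such a network with filters of size $k$, with $\|w_l\|\le k$ for all $l$, and with $1\le\|v\|\le2$.

All pixels are independent standard Gaussians. A sample consists of the pixels in the teacher's receptive field and a label $Y$. We consider two tasks, and write $F$ for the end-to-end filter of the student.

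- **Regression.** Here $Y=\langle v,X\rangle+\sigma\xi$, where $\xi$ is an independent standard Gaussian and $0<\sigma\le1$ is rational. The error is the root mean square prediction error, which equals $\|F-v\|$.
- **Classification.** Here $Y=\operatorname{sign}\langle v,X\rangle$, without noise. The error is $\Pr[\operatorname{sign}\langle F,X\rangle\neq Y]$.

A **learner** is a randomized algorithm that reads independent samples digit by digit and outputs filters as arrays of rational numbers. It *achieves error* $\varepsilon$ if, for every teacher, its error is at most $\varepsilon$ with probability at least $2/3$. It is *proper* if its output has the depth and filter size of the teacher. We never bound the weights of the student.

### 1.2 Main contributions

Assuming $\mathrm{NP}\ne\mathrm{RP}$, our results are as follows.

- For every fixed depth $H\ge2$, no polynomial-time proper learner achieves error $k^{-15}$ in either task (Theorem 8).
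  - The regression noise may be as small as $2^{-k^\beta}$, for any fixed $\beta<1$.
  - The statement remains true if the student may have any depth and filters of size up to $2k-2$. For $H=2$, this size is sharp.
- For every fixed filter size $k\ge65$ and growing depth, no polynomial-time proper learner succeeds with $(H/\varepsilon)^{k/30}$ samples. If $k$ grows with $H$, however slowly, no polynomial-time proper learner exists (Theorem 11).
- Two-layer ReLU convolutional networks with biases are hard to learn properly as well (Theorem 12).

Table 1 shows the situation for two layers.

| Student architecture | Is there an efficient learner? |
|---|---|
| one channel, two layers, size $k$ | no |
| one channel, any depth, size $2k-2$ | no |
| one channel, size $2k-1$ | yes |
| four channels, two layers, size $k$ | yes |

*Table 1: Regression for a two-layer teacher with filters of size $k$. The positive answers follow from least squares (Observation 9).*

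**Remark 1.** The reduction may choose neither the input distribution nor labels that contradict the model. It must therefore write down a filter that is statistically indistinguishable from a product of filters, without knowing the factors. NP-hardness of the training objective would not suffice for this, even with a polynomial approximation gap. We need the distance to the set of products to be smaller than every inverse polynomial in one case, and larger than a fixed inverse polynomial in the other.

### 1.3 Relation to previous works

**NP-hardness of training.** The reductions of Blum and Rivest (1992), Brutzkus and Globerson (2017) and Goel et al. (2021) encode the instance in the input distribution. Le et al. (2023) prove hardness for sparse matrix factorization with a target that need not be realizable. To our knowledge, no NP-hardness result was known for learning a convolutional teacher from Gaussian inputs. Tradeoffs between time and samples were derived from NP-hardness by Blanc et al. (2025), for specially constructed classes. Theorem 11 gives one for a standard architecture.

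**Lower bounds under Gaussian inputs.** For fully connected ReLU networks, there are statistical query lower bounds (Diakonikolas et al., 2020) and lower bounds from cryptographic assumptions (Daniely and Vardi, 2021; Chen et al., 2022). They also apply to improper learners. Our teachers are linear functions, which are easy to learn improperly. In exchange, our results hold for all algorithms under a worst-case assumption.

**Geometry of linear convolutional networks.** We use the description of these networks by polynomial multiplication, due to Kohn et al. (2022). Observation 10 uses its form for arbitrary dimensions and strides from Achour et al. (2026). Kohn et al. also exhibit non-global local minima, which obstruct local methods only.

**Polynomial factorization.** Exact factorization of bivariate rational polynomials takes polynomial time (Kaltofen, 1985). Kaltofen (2000) asked for the complexity of finding the nearest reducible polynomial; Remark 1 explains how our problem differs. Factors can be recognized by zero-sum relations among roots. This trace test is used algorithmically by Sasaki et al. (1991), Sommese et al. (2002) and van Hoeij (2002), and Proposition 5 is a quantitative version of it. The exponentials below are modeled on the classical transition function $\exp(1/(xy))$ of a line bundle on the punctured bidisc. Our new ingredient is a family of polynomials for which passing the trace test at first order yields a factorization to arbitrarily high order.

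## 2 NEARLY FACTORIZABLE FILTERS

Fix an even integer $N\ge2$ and integers $m,p\ge1$. For $j\in[N]=\{1,\dots,N\}$, write $j'=N+1-j$. A system of **charges** consists of vectors $a_1,\dots,a_N\in\mathbb Z[\mathrm i]^m$ with
$$\sum_j a_j=0,\qquad a_{j'}=\overline{a_j}.$$
A set $S\subseteq[N]$ is **neutral** if $\sum_{j\in S}a_j=0$. It is **symmetric** if it is invariant under $j\mapsto j'$. Put
$$M=pm,\qquad q=M+1,\qquad n=qN,\qquad \zeta_j=\exp\big(\mathrm i\pi(2j-1)/N\big).$$
The $\zeta_j$ are the roots of $z^N+1$, and $\zeta_{j'}=\overline{\zeta_j}$. Let $L\ge\max\{200,n,\max_{j,e}|a_{j,e}|\}$ be an integer, and let $\eta=L^{-11}$.

To each index we attach the functions
$$\rho_j(x)=\sum_{e=1}^m a_{j,e}\,x^{-e},\qquad G_j(t)=y^q\exp\big(t\rho_j(x)/y\big)-\zeta_jx^M .$$
We expand their products in $t$ and truncate at order $p$:
$$\Phi_S(t)=\prod_{j\in S}G_j(t)=\sum_{\nu\ge0}t^\nu P_{S,\nu},\qquad f_S=\sum_{\nu=0}^p\eta^\nu P_{S,\nu}.$$
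In general, $P_{S,\nu}$ is a Laurent polynomial in $x$ and $y$. We omit the subscript $S$ when $S=[N]$. Thus $f$ is a small perturbation of $P_0=y^n+x^{MN}$.

**Example 2.** Take two indices with $\rho_1=1/x$ and $\rho_2=-1/x$. Both $G_1$ and $G_2$ have a pole already in the coefficient of $t$. However,
$$G_1G_2=y^{2q}-x^My^q\Big(\zeta_2\exp\tfrac{t}{xy}+\zeta_1\exp\tfrac{-t}{xy}\Big)+\zeta_1\zeta_2x^{2M}$$
has no pole up to order $t^M$. $\diamondsuit$

### 2.1 Neutral sets give factors

The cancellation in Example 2 occurs for every neutral set. Proofs that are not given in the main text are collected in the appendix.

**Lemma 3.** *If $S$ is neutral, then $f_S$ is a polynomial of degree at most $q|S|$ in each variable. It is real if $S$ is also symmetric. In time polynomial in $L$, one can compute $\hat f\in\mathbb Q[x,y]$, of degree at most $n$ in each variable, with*
$$\|\hat f-f\|\le L^{-6p-13}\qquad\text{and}\qquad 1.4\le\|\hat f\|\le1.5 .$$

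**Proposition 4.** *If $S_1,\dots,S_H$ is a partition of $[N]$ into nonempty neutral sets, then*
$$\|f_{S_H}\cdots f_{S_1}-\hat f\|\le L^{-6p}.$$

### 2.2 Factors give neutral sets

The converse holds at a much larger distance, whose exponent does not depend on $p$.

**Proposition 5.** *Let $w_1,\dots,w_J\in\mathbb C[x,y]$ be polynomials of any degrees with*
$$\|w_J\cdots w_1-\hat f\|\le L^{-13}.$$
*Then $[N]$ has a partition into neutral sets $S_1,\dots,S_J$, possibly empty, such that $\deg_yw_l\ge q|S_l|$ for all $l$. If all $w_l$ are real, then all $S_l$ are symmetric.*

The proof has two steps. First, the $q$ roots near $y^q=\zeta_jx^M$ are permuted cyclically when $x$ travels around a circle, so they all belong to the same factor. Second, the sum of the roots of a factor inside a disc is holomorphic in $x$. To first order, this sum is $-\eta\sum_{j\in S_l}\rho_j(x)$, so the poles must cancel.

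## 3 NETWORKS OF FIXED DEPTH

We reduce from monotone one-in-three satisfiability. A formula consists of Boolean variables and of clauses, each a set of three variables. It is satisfiable if some assignment makes exactly one variable of every clause true. Deciding this is NP-complete (Schaefer, 1978).

**Theorem 6.** *Fix $H\ge2$ and $\beta\in(0,1)$. From a formula, one can compute in polynomial time an integer $k$, larger than the numbers of variables and clauses, and a rational filter $\hat f$ of size $H(k-1)+1$ with $1\le\|\hat f\|\le2$, such that:*

*a) If the formula is satisfiable, some teacher of depth $H$ and filter size $k$ has $\|v-\hat f\|\le k^{-k^\beta}$.*

*b) Otherwise, $\|F-\hat f\|>k^{-14}$ for every product $F$ of any number of filters of size at most $2k-2$.*

In case a), a learner cannot tell $\hat f$ from a teacher. The next lemma makes this precise. For classification, we set $\sigma=1$.

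**Lemma 7.** *Consider a learner that achieves error $\varepsilon\le1/4$ in time $T$ with at most $T_0\ge1$ samples. Let $\hat f$ be a rational filter on the teacher's receptive field with $\|\hat f\|\ge1$. There is a randomized simulation of the learner, running in time polynomial in $T$ and the encoding lengths of $\hat f$ and $\sigma$, with the following property. If some teacher satisfies*
$$\|v-\hat f\|\le\min\{\varepsilon,\ \sigma/(10T_0)\},$$
*then, with probability at least $1/2$, the simulation returns a student of the learner's architecture with $\min_{\lambda\in\mathbb R}\|\lambda F-\hat f\|\le8\varepsilon$.*

Together, these two statements give our main result.

**Theorem 8.** *Fix $H\ge2$, $\beta\in(0,1)$ and a noise level $\sigma(k)\in[2^{-k^\beta},1]$ computable in time polynomial in $k$. Suppose that a learner for teachers of depth $H$ and filter size $k$ runs in time polynomial in $k$ and achieves error $k^{-15}$, in regression or in classification. Then $\mathrm{NP}=\mathrm{RP}$. This holds even if the learner may output any number of filters of size at most $2k-2$.*

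*Proof.* Given a formula, compute $k$ and $\hat f$ by Theorem 6 and run the simulation of Lemma 7. Accept if it returns filters of size at most $2k-2$ whose product satisfies $\min_\lambda\|\lambda F-\hat f\|\le k^{-14}$. This test can be carried out exactly in polynomial time.

The scalar $\lambda$ can be absorbed into a filter, so by Theorem 6 b) we never accept an unsatisfiable formula. Now let the formula be satisfiable. The learner uses $T_0=k^{O(1)}$ samples, and $k^{-k^\beta}/\sigma\le(k/2)^{-k^\beta}$. Hence the hypothesis of Lemma 7 holds for large $k$. Since $8k^{-15}\le k^{-14}$, we accept with probability at least $1/2$. The finitely many formulas with small $k$ are decided directly. $\square$

**Observation 9.** Let $H=2$.

a) Ordinary least squares gives a filter $\hat v$ of size $2k-1$ with $\|\hat v-v\|\le\varepsilon$ from $O(k^2/\varepsilon^2)$ regression samples. So the size $2k-2$ in Theorem 8 cannot be increased.

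b) We can write $\hat v=u_1+x^{k-1}u_2+y^{k-1}u_3+(xy)^{k-1}u_4$ with filters $u_c$ of size $k$. This is a two-layer network with four hidden channels. Hence a constant increase in width removes the hardness, whereas no increase in depth does.

c) If the end-to-end filter of a rational teacher is known exactly, one can factor it over $\mathbb Q$ (Kaltofen, 1985) and group the factors by dynamic programming on their degrees. The hardness thus comes from finite precision. By Theorem 6, even $k^\beta$ correct digits are not enough.

**Observation 10.** The hardness of proper learning carries over to other architectures.

a) On signals of dimension $D\ge3$, filters are polynomials in $D$ variables, and we use the same $\hat f$. Setting the additional variables to zero preserves products and does not increase the distance to $\hat f$. So Theorems 6 and 8 hold for every fixed $D\ge2$.

b) For two layers with a fixed first stride $s$ in both directions, the end-to-end filter is $w_2(x^s,y^s)\,w_1(x,y)$ (Achour et al., 2026). Take filter sizes $s(k-1)+1$ for $w_1$ and $k$ for $w_2$, and the target $\hat f(x^s,y^s)$. Keeping only the monomials whose exponents are both divisible by $s$ does not increase the distance to the target. It leaves a product of two filters of size $k$ in $(x^s,y^s)$. So the same gap holds for every fixed stride.

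## 4 NETWORKS WITH SMALL FILTERS

We now fix the filter size and let the depth grow. The order $p$ is then bounded by the filter size, and the gap of Section 2 becomes a lower bound on the number of samples.

**Theorem 11.** *Assume $\mathrm{NP}\neq\mathrm{RP}$, and consider classification, or regression with $\sigma=1$.*

*a) Fix $k\ge65$. No proper learner achieves error $\varepsilon$, for all $H$ and $\varepsilon$, in time polynomial in $H/\varepsilon$ with at most $(H/\varepsilon)^{k/30}$ samples.*

*b) Let $k=k(H)\le H$ be computable in time polynomial in $H$ and tend to infinity. No proper learner achieves error $\varepsilon$, for all $H$ and $\varepsilon$, in time polynomial in $H/\varepsilon$.*

The polynomial bounding the running time in a) may depend on $k$ in any way. With unlimited time, $O((Hk/\varepsilon)^2)$ regression samples suffice: estimate $v$ within $\varepsilon/3$ by least squares, and search for rational filters whose product is within $\varepsilon/2$ of the estimate. So the exponent of the sample complexity is at most two, but for efficient learners it grows at least linearly with the filter size.

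## 5 EXTENSION TO RELU NETWORKS

A two-layer ReLU convolutional network with biases $b_1,b_2\in\mathbb R$ computes
$$\varphi(X)=\sum_{i,j}(w_2)_{ij}\,\big((w_1\star X)_{ij}+b_1\big)_++b_2 .$$
A ReLU teacher has filters as in Section 1.1 and $|b_1|,|b_2|\le k^4$. The labels are $\varphi(X)+\sigma\xi$, and the error of a student is its $L^2$ distance from the teacher.

**Theorem 12.** *Let $\sigma$ be as in Theorem 8. Unless $\mathrm{NP}=\mathrm{RP}$, no learner for ReLU teachers runs in time polynomial in $k$, outputs a network of the above form with filters of size at most $2k-2$, and achieves error $k^{-15}$.*

The hard teachers have a large bias, so their units are almost always active. The student may use the nonlinearity freely, but its best linear approximation is always a multiple of $w_2w_1$. We make no claim about ReLU teachers without biases.

## 6 CONCLUSION

Gaussian inputs and a correct model do not make proper learning of convolutional networks tractable. On images, two linear layers already give an NP-hard problem. For that teacher, four channels remove the difficulty, while additional unpadded single-channel layers do not.

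Our results concern worst-case teachers, inverse-polynomial accuracy and signals of dimension at least two. They do not cover constant accuracy, random teachers, larger students that use padding, or deep networks with $3\times3$ filters. We also do not know whether polynomially many samples allow efficient proper learning for each fixed filter size.

## A PROOFS

### A.1 Proofs of Section 2

We begin with estimates that are used throughout. Write $\rho_S=\sum_{j\in S}\rho_j$ and $\kappa=\eta L^5=L^{-6}$. Consider the torus
$$\mathbb T=\{(x,y)\in\mathbb C^2: |x|=1,\ |y|^q=1+1/N\}.$$
For a polynomial $E$, the number $\sup_{\mathbb T}|E|$ bounds $\|E\|$ by Parseval's identity. It also bounds $|E|$ on the closed unit bidisc, by the maximum principle.

On $\mathbb T$, we have $|G_j(0)|\ge1/N$, $|y^q|\le3/2$ and $|\rho_j/y|\le L^2$. For complex $t$ with $|t|\le L^{-5}$, it follows that
$$|G_j(t)-G_j(0)|\le3L^{-3}\le|G_j(0)|/N .$$
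Hence $|\Phi_S(t)|\le(1+1/N)^N|P_{S,0}|\le3|P_{S,0}|$. By Cauchy's estimate in $t$, at every point of $\mathbb T$,
$$|P_{S,\nu}|\le3L^{5\nu}|P_{S,0}|.\tag{1}$$
Also $|P_0|\le(1+1/N)^N+1\le4$ on $\mathbb T$. Summing geometric series gives, on $\mathbb T$,
$$\begin{aligned}|f_S-\Phi_S(\eta)|&\le4\kappa^{p+1}|P_{S,0}|,\\ \max\{|f_S-P_{S,0}|,\ |\Phi_S(\eta)-P_{S,0}|\}&\le4\kappa|P_{S,0}|.\end{aligned}\tag{2}$$

#### A.1.1 Proof of Lemma 3

Expanding the product gives
$$P_{S,\nu}=\frac1{\nu!}\sum_{U\subseteq S}\rho_U(x)^\nu\,y^{q|U|-\nu}\,x^{M|S\setminus U|}\prod_{j\in S\setminus U}(-\zeta_j).\tag{3}$$
For $\nu=0$, this is a polynomial. Let $1\le\nu\le p$. The terms $U=\emptyset$ and $U=S$ vanish, because $\rho_\emptyset=\rho_S=0$. In every other term, the exponents of $x$ are at least $M-\nu m\ge0$, and the exponent of $y$ is at least $q-\nu>0$. All exponents are at most $q|S|$. Conjugating the coefficients exchanges $G_j$ and $G_{j'}$, so $f_S$ is real if $S$ is symmetric.

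To define $\hat f$, replace the $\zeta_j$ by Gaussian rationals at distance at most $\gamma=L^{-6p-13}/(N3^N)$, keeping conjugate pairs conjugate. The argument above does not use the values of the $\zeta_j$. So the result is a polynomial with rational coefficients and the same degree bound.

We compute it by multiplying the $N$ modified series $G_j(\eta t)$ modulo $t^{p+1}$ and setting $t=1$. All exponents are $O(L)$ in absolute value, and all bit lengths are polynomial in $L$. Each series, modified or not, has coefficient $\ell_1$-norm at most $\exp(\eta L^2)+1+\gamma\le3$. This norm is submultiplicative, so $\|\hat f-f\|\le N3^N\gamma$.

Finally, $\|P_0\|=\sqrt2$, and $\|f-P_0\|\le16\kappa$ by (2). $\square$

#### A.1.2 Proof of Proposition 4

We have $\prod_l\Phi_{S_l}=\Phi$ and $\prod_lP_{S_l,0}=P_0$. Moreover, $H\le L$, so $(1+4\kappa)^H\le2$. Replace the factors $\Phi_{S_l}(\eta)$ by $f_{S_l}$ one at a time. By (2), on $\mathbb T$,
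$$\Big|\prod_lf_{S_l}-\Phi(\eta)\Big|\le4H\kappa^{p+1}(1+4\kappa)^{H-1}|P_0|\le32H\kappa^{p+1}.$$
Also $|f-\Phi(\eta)|\le16\kappa^{p+1}$. By Lemma 3, $\prod_lf_{S_l}-f$ is a polynomial. Its norm is therefore at most $48L\kappa^{p+1}\le\kappa^p/2$. Adding $\|\hat f-f\|\le\kappa^p/2$ proves the claim. $\square$

#### A.1.3 Proof of Proposition 5

Let $F=w_J\cdots w_1$, so that $\|F-f\|\le2L^{-13}$. Define positive radii by
$$r_1^{MN}=1/4,\qquad r_2^n=1/2,$$
and let $\Delta=\{|x|\le r_1,\ |y|\le r_2\}$. Then $r_1\le r_2$ and $1-r_2\ge1/(2n)$.

*Step 1: pointwise control.* By the Cauchy–Schwarz inequality, every polynomial $E$, of any degree, satisfies
$$|E|\le\|E\|/(1-r_2^2)\le2n\|E\|\qquad\text{on }\Delta.$$
By (1) and Lemma 3, $|P_\nu|\le12L^{5\nu}$ on the unit bidisc for $\nu\le p$. Hence, on $\Delta$,
$$|F-P_0-\eta P_1|\le4L^{-12}+13\kappa^2=17\eta/L .\tag{4}$$
For $|x|\le r_1$ and $|y|=r_2$, we obtain
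$$|F-y^n|\le\tfrac14+12\kappa+17\eta/L<\tfrac12=|y^n|.$$
By Rouché's theorem, for every $|x|\le r_1$, the polynomial $F(x,\cdot)$ has exactly $n$ zeros in $|y|<r_2$ and none on $|y|=r_2$.

*Step 2: location of the zeros.* Let $|x|=r_1$. The zeros of $P_0(x,\cdot)$ are $n$ equally spaced points of modulus $r_2^2$. They are at distance at least $1/n$ from each other, and at least $1/(4n)$ from the circle $|y|=r_2$.

Each such zero $y_0$ satisfies $y_0^q=\zeta_jx^M$ for exactly one $j$. With $\Pi=\prod_{h\ne j}(y_0^q-\zeta_hx^M)$, the product rule gives
$$P_1(x,y_0)=\rho_j(x)\,y_0^{q-1}\Pi,\qquad ny_0^{n-1}=\partial_yP_0(x,y_0)=q\,y_0^{q-1}\Pi .$$
Thus $P_1(x,y_0)=ny_0^{n-1}\rho_j(x)/q$.

Consider the closed disc of radius $\eta/(2n)$ with center
$$y_1=y_0-\eta\rho_j(x)/q .$$
Since $r_1^{-m}\le4$ and $m\le q$, we have $|\rho_j(x)|/q\le4L$. So $|y-y_0|\le5L\eta$ on this disc. In particular, the $n$ discs are disjoint and lie in $|y|<r_2$. On the disc, Taylor's formula gives
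$$|P_0(x,y)-ny_0^{n-1}(y-y_0)|\le\tfrac12n^2(5L\eta)^2\le13L^4\eta^2 .$$
Bernstein's inequality gives $|\partial_yP_1|\le12nL^5$ on the unit bidisc, and hence
$$\eta\,|P_1(x,y)-P_1(x,y_0)|\le60L^7\eta^2 .$$
These two errors add up to at most $\eta/L$. Together with (4), we get
$$|F(x,y)-ny_0^{n-1}(y-y_1)|\le18\eta/L<\eta/8 .$$
On the boundary of the disc, $|ny_0^{n-1}(y-y_1)|\ge\frac n4\cdot\frac\eta{2n}=\eta/8$. By Rouché's theorem, $F(x,\cdot)$ has exactly one zero $Z(x,y_0)$ in the disc. It is simple and satisfies
$$|Z(x,y_0)-y_0+\eta\rho_j(x)/q|<\eta/(2n).\tag{5}$$
By Step 1, these are all the zeros in $|y|<r_2$. The disc moves continuously with $(x,y_0)$ and has no zero on its boundary, so $Z$ is continuous.

*Step 3: the partition.* Let
$$\Gamma_j=\{(x,y_0):|x|=r_1,\ y_0^q=\zeta_jx^M\},$$
and pick a point $(r_1,y_*)\in\Gamma_j$. Since $q$ and $M$ are coprime, the map $\theta\mapsto(r_1\exp(\mathrm iq\theta),\,y_*\exp(\mathrm iM\theta))$ sends $\mathbb R$ onto $\Gamma_j$. So $\Gamma_j$ is connected.

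For each $l$, consider the subset of $\Gamma_j$ on which $w_l(x,Z(x,y_0))=0$. These finitely many subsets are closed and cover $\Gamma_j$. They are disjoint, because $Z$ is a simple zero of $F(x,\cdot)$. Hence exactly one of them equals $\Gamma_j$, and we put $j$ into the corresponding set $S_l$.

For $|x|=r_1$, the nonzero polynomial $w_l(x,\cdot)$ then has exactly $q|S_l|$ zeros in $|y|<r_2$. Therefore $\deg_yw_l\ge q|S_l|$.

Complex conjugation maps $\Gamma_j$ onto $\Gamma_{j'}$, and it maps the discs of Step 2 to one another. If all $w_l$ are real, then $Z(\bar x,\bar y_0)=\overline{Z(x,y_0)}$. In that case, $j$ and $j'$ belong to the same set $S_l$.

*Step 4: neutrality.* By Step 1, $w_l$ has no zero with $|x|\le r_1$ and $|y|=r_2$. Hence
$$\tau(x)=\frac1{2\pi\mathrm i}\oint_{|y|=r_2}y\,\frac{\partial_yw_l(x,y)}{w_l(x,y)}\,dy$$
is holomorphic in a neighborhood of the disc $|x|\le r_1$. It is the sum of the zeros of $w_l(x,\cdot)$ in $|y|<r_2$.

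For each $j$, the $q$ solutions of $y_0^q=\zeta_jx^M$ add up to zero, since $q\ge2$. Summing (5) over the at most $n$ zeros of $w_l(x,\cdot)$ in this disc gives
$$|\tau(x)+\eta\rho_{S_l}(x)|\le\eta/2\qquad\text{for }|x|=r_1 .$$
For $1\le e\le m$, the coefficient of $x^{-e}$ in $\tau+\eta\rho_{S_l}$ is $\eta\sum_{j\in S_l}a_{j,e}$. Cauchy's estimate yields
$$\Big|\sum_{j\in S_l}a_{j,e}\Big|\le r_1^e/2<1 .$$
The sum is a Gaussian integer, so it is zero. $\square$

### A.2 Proofs of Section 3

#### A.2.1 Proof of Theorem 6

*The charges.* Let the formula have variables $z_1,\dots,z_d$, and put $N=2H(d+1)$. Divide $\{1,\dots,N/2\}$ into blocks of $H$ consecutive indices, numbered $b=0,\dots,d$. Denote the first two indices of block $b$ by $u_b^+$ and $u_b^-$. These indices and their images under $j\mapsto j'$ are called *active*. There are $4(d+1)$ active indices.

We impose the following equations on the indicator function $\chi$ of a set $S\subseteq[N]$:
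$$\chi(u_b^+)+\chi(u_b^-)-\chi(u_0^+)-\chi(u_0^-)=0\quad\text{for }1\le b\le d,\tag{6}$$
$$\sum_{b:\,z_b\in C}\chi(u_b^+)-\chi(u_0^+)-2\chi(u_0^-)=0\quad\text{for each clause }C,\tag{7}$$
$$\chi(j)-\chi(j')=0\quad\text{for each active }j\le N/2.\tag{8}$$
Let $m$ be the number of equations. Each equation defines one coordinate of the charges. For (6) and (7), we assign the coefficient of $\chi(j)$ to both $j$ and $j'$, for $j\le N/2$. For (8), we assign $\mathrm i$ to $j$ and $-\mathrm i$ to $j'$. All other entries are zero.

Then $a_{j'}=\overline{a_j}$, and all entries have modulus at most 2. A set is neutral if and only if it satisfies (6)–(8). In particular, $[N]$ is neutral.

*The parameters.* Put
$$c=\max\{13,\lceil1/(1-\beta)\rceil\},\qquad p=(6Nm)^c,\qquad k=2q(d+1)+1,\qquad L=n=H(k-1).$$
All of these are polynomial in the size of the formula. Let $\hat f$ be given by Lemma 3. From $k\le n\le2pmN\le p^{1+1/c}$, we get $p\ge k^\beta$. Moreover, $k\ge p\ge\max\{H^{13},36N^2\}$. Hence
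$$L^{-6p}\le k^{-k^\beta}\qquad\text{and}\qquad L^{-13}\ge k^{-14}.$$

*Proof of a).* Fix a satisfying assignment. Let $S_1$ be the symmetric set generated by $u_0^+$, by $u_b^+$ for each true variable $z_b$, and by $u_b^-$ for each false one. It satisfies (6)–(8). Let $S_2$ consist of the other active indices. For $l\ge3$, let $S_l$ be the symmetric set generated by the $l$-th index of every block.

These sets partition $[N]$. They are neutral and symmetric, and each has $2(d+1)$ elements. By Lemma 3, the $w_l=f_{S_l}$ are real filters of size $k$. By Proposition 4, their product $v$ is within $L^{-6p}$ of $\hat f$. In particular, $1\le\|v\|\le2$.

It remains to bound $\|w_l\|$. For $(x,y)\in\mathbb T$, put $z=y^q/x^M$, so that $|z|=1+1/N$. On the unit circle, the function $\psi(\zeta)=\log|z-\zeta|$ has total variation $2\log(2N+1)$. The blocks and their mirror images occupy disjoint arcs of the circle, and $S_l$ contains exactly one index from each. The value of $\psi$ at that index exceeds its mean over the block by at most its variation on the arc. Therefore
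$$\log|P_{S_l,0}|=\sum_{j\in S_l}\psi(\zeta_j)\le\frac1H\log|P_0|+2\log(2N+1).$$
Since $|P_0|\le4$ and $H\ge2$, we get $|P_{S_l,0}|\le2(2N+1)^2$ on $\mathbb T$. By (2), $\|w_l\|\le4(2N+1)^2\le36N^2\le k$.

*Proof of b).* Let the formula be unsatisfiable, and let $S$ be neutral. Suppose that $\chi(u_0^+)\ne\chi(u_0^-)$. The complement of $S$ is also neutral, so we may assume $\chi(u_0^+)=1$ and $\chi(u_0^-)=0$. Then (7) shows that $z_b=\chi(u_b^+)$ is a satisfying assignment, which is a contradiction. Hence $\chi(u_0^+)=\chi(u_0^-)$. By (6) and (8), $S$ contains all active indices or none.

Now let $F$ be a product of filters with $\|F-\hat f\|\le k^{-14}$. In the partition given by Proposition 5, one set contains all active indices. The corresponding filter has degree at least $4q(d+1)=2k-2$ in $y$, so its size is at least $2k-1$. $\square$

#### A.2.2 Proof of Lemma 7

We run the learner for at most $T$ steps on samples that are labeled with $\hat f$ in place of $v$. It reads at most $T$ digits of each number. The pixels, the quantity $\langle\hat f,X\rangle$ and the regression labels have densities bounded by one. Hence, if we generate the Gaussians to polynomially many digits, all digits and signs that are read agree with those of exact samples, except with probability $1/100$.

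Let $\delta=\|v-\hat f\|$. We claim that a sample labeled with $v$ and a sample labeled with $\hat f$ have total variation distance at most $\delta/\sigma$.

- In regression, the distance conditional on $X$ is at most $|\langle v-\hat f,X\rangle|/\sigma$. Its mean is at most $\delta/\sigma$.
- In classification, the labels differ with probability $\angle(v,\hat f)/\pi$. Since $\|\hat f\|\ge1$, this is at most $\arcsin(\delta)/\pi\le\delta$.

For $T_0$ samples, the distance is thus at most $1/10$. So the output has error at most $\varepsilon$ with respect to the teacher with probability at least $2/3-1/10-1/100>1/2$.

In regression, this means $\|F-v\|\le\varepsilon$. In classification, it means $F\ne0$ and $\angle(F,v)\le\pi\varepsilon$, so that $\min_\lambda\|\lambda F-v\|\le\pi\varepsilon\|v\|\le2\pi\varepsilon$. In both cases, adding $\delta\le\varepsilon$ gives the bound $8\varepsilon$. $\square$

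### A.3 Proof of Theorem 11

We reduce from 3-Partition. Given positive integers $b_1,\dots,b_{3H}$ with sum $HB$, one asks whether they can be divided into $H$ triples of sum $B$. This is NP-complete even when the integers are written in unary (Garey and Johnson, 1979). Put
$$N=6H,\qquad m=1,\qquad q=\lfloor(k-1)/6\rfloor,\qquad p=q-1,$$
and let $a_j=a_{j'}=3b_j-B$ for $j\le3H$. Take $L=\max\{200,n,\max_j|a_j|\}$ and $\varepsilon=L^{-14}$. Since $k\ge65$, we have
$$6q\le k-1<7q\qquad\text{and}\qquad6p\ge k-12.$$
The filter $\hat f$ of Lemma 3 fits into the teacher's receptive field, because $n\le H(k-1)$.

Suppose that the triples exist. Each triple, together with its mirror image, is a symmetric neutral set $S_l$ with six elements. So $f_{S_l}$ is a real filter of size $k$. By (2),
$$\|f_{S_l}\|\le\|P_{S_l,0}\|+4\kappa\cdot3^6\le2^6+1\le k .$$
By Proposition 4, these filters form a teacher with $\|v-\hat f\|\le L^{12-k}$.

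Conversely, suppose that a product of $H$ real filters of size $k$ is within $L^{-13}$ of $\hat f$. Proposition 5 partitions $[N]$ into $H$ symmetric neutral sets with $q|S_l|\le k-1<7q$. Since $N=6H$, each of them has exactly six elements. The three elements that are at most $3H$ form a triple with $\sum(3b_j-B)=0$. So the triples exist.

Now consider a learner as in a). Since $H\le L$, it uses
$$T_0\le(H/\varepsilon)^{k/30}\le L^{k/2}$$
samples. We have $L^{12-k}\le\min\{\varepsilon,1/(10T_0)\}$, so Lemma 7 applies whenever the triples exist. We accept if the simulation returns $H$ filters of size $k$ with $\min_\lambda\|\lambda F-\hat f\|\le L^{-13}$. Since $8\varepsilon\le L^{-13}$, we accept positive instances with probability at least $1/2$. We never accept negative ones. The running time is polynomial in $L$, and hence $\mathrm{NP}=\mathrm{RP}$.

For b), note that $L$ is still polynomial in the size of the instance. A polynomial-time learner uses at most $(H/\varepsilon)^C$ samples for some constant $C$. So the same reduction applies once $k(H)\ge\max\{65,30C\}$. The remaining instances have bounded $H$ and are solved by enumeration. $\square$

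### A.4 Proof of Theorem 12

Apply Theorem 6 with $H=2$, and write $\ell(X)=\langle\hat f,X\rangle$. We run the learner on samples labeled with $\ell(X)+\sigma\xi$, simulated as in Lemma 7. We accept if it returns filters of size at most $2k-2$ with $\min_\lambda\|\lambda w_2w_1-\hat f\|\le k^{-14}$. By Theorem 6 b), an unsatisfiable formula is never accepted.

Let the formula be satisfiable, and let $w_1^*,w_2^*$ be the filters from Theorem 6 a). Define a ReLU teacher $\varphi^*$ with these filters and with
$$b_1=k^2,\qquad b_2=-k^2\sum_{i,j}(w_2^*)_{ij}.$$
The entries of $w_2^*$ have absolute sum at most $k^2$, so $|b_2|\le k^4$. The identity $(u+b)_+-b=u+(-u-b)_+$ gives
$$\varphi^*(X)-\langle w_2^*w_1^*,X\rangle=\sum_{i,j}(w_2^*)_{ij}\,\big(-(w_1^*\star X)_{ij}-k^2\big)_+ .$$
Each $(w_1^*\star X)_{ij}$ is a centered Gaussian with standard deviation at most $k$. For a standard Gaussian $\xi$, we have $\mathbb E(\xi-k)_+^2\le\exp(-k^2/2)$. Hence
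$$\|\varphi^*-\ell\|_{L^2}\le\delta:=k^{-k^\beta}+k^3\exp(-k^2/4).$$
The ratio $\delta/\sigma$ is eventually smaller than every inverse polynomial in $k$. The total variation bound in the proof of Lemma 7 therefore applies. For large $k$, with probability at least $1/2$, the output $\varphi$ satisfies $\|\varphi-\ell\|_{L^2}\le k^{-15}+\delta$.

It remains to pass from $\varphi$ to its filters $w_1,w_2$. Each hidden unit of $\varphi$ has the form $(\langle g,X\rangle+b)_+$, where $g$ is a shift of $w_1$ and $b$ is the student's first bias. The component of $X$ orthogonal to $g$ is independent of $\langle g,X\rangle$. So
$$\mathbb E\big[(\langle g,X\rangle+b)_+\,X\big]=\lambda g$$
for a scalar $\lambda$ that depends only on $\|w_1\|$ and $b$. Summing over the units gives $\mathbb E[\varphi(X)X]=\lambda w_2w_1$. The pixels are orthonormal in $L^2$, so Bessel's inequality yields
$$\|\lambda w_2w_1-\hat f\|\le\|\varphi-\ell\|_{L^2}\le k^{-15}+\delta\le k^{-14}.$$
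Thus we accept with probability at least $1/2$, and $\mathrm{NP}=\mathrm{RP}$. $\square$
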